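# LOWER BOUNDS FOR MONOTONE PARETO H-EIGENVALUE INCLUSION INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the Pareto H-eigenvalue inclusion intervals of Wang, Wang and Hou can be improved by monotone formulas. For symmetric tensors of fixed order $m$ and dimension $n$, the loss of an inclusion set is the worst-case factor by which it overestimates the range of $\mathcal Ax^m/\|x\|_m^m$ on the nonnegative orthant. For $m\ge3$, their parameter-free set has loss of order $n^{\frac{m-1}2+\frac{m-2}{2m}}$, and their S-type set with the best S has loss of order $n^{\frac{m-1}2+\frac{m-2}{3m+2}}$. A recentred Frobenius interval has loss $O(n^{\frac{m-1}2})$. Our main result is that, for every $m\ge2$, this last exponent cannot be lowered by any interval computed from the entries by $2^{n^{o(1)}}$ nondecreasing operations with boundedly many arguments each. No complexity assumption is used. As an application, we obtain the corresponding limit for monotone tests of strict copositivity.

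**Key words:** *tensor eigenvalue complementarity problems, Pareto H-eigenvalue inclusion intervals, strict copositivity, monotone real circuits*

**Mathematics Subject Classification:** *15A18, 15A69, 90C33, 68Q17*

## 1 Introduction

Let $N=\{1,\dots,n\}$, and let $\mathbb S^{[m,n]}$ be the space of real symmetric tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. For $x\in\mathbb R^n$, write
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1}.$$
With $\mathcal I$ the unit tensor, the tensor eigenvalue complementarity problem asks for $\lambda\in\mathbb R$ and $x\ne0$ satisfying
$$0\le x\perp(\lambda\mathcal Ix^{m-1}-\mathcal Ax^{m-1})\ge0 .$$
Such a $\lambda$ is a Pareto H-eigenvalue [12, 19], and $\sigma(\mathcal A)$ denotes the set of them. Put
$$\mu(\mathcal A)=\max\{\mathcal Ax^m:x\ge0,\ \|x\|_m=1\},\qquad I(\mathcal A)=[-\mu(-\mathcal A),\mu(\mathcal A)],$$
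and let $w(\mathcal A)$ be the length of $I(\mathcal A)$.

Complementarity gives $\sigma(\mathcal A)\subseteq I(\mathcal A)$, and the KKT conditions give $\mu(\mathcal A)=\max\sigma(\mathcal A)$. The left end of $I(\mathcal A)$ is the least Pareto H-eigenvalue in the opposite sign convention of [19]. It is positive exactly when $\mathcal A$ is strictly copositive. The inclusion sets studied here are valid for both conventions, so they contain both ends of $I(\mathcal A)$.

**Definition 1.1.** The *loss* of an inclusion set $\Phi$ is the least $K$ such that $\operatorname{diam}\Phi(\mathcal A)\le Kw(\mathcal A)$ for all $\mathcal A\in\mathbb S^{[m,n]}$.

**Example 1.2.** Let $m=2$, let $n\equiv1\pmod 4$ be prime, and let $a_{ij}$ be the Legendre symbol of $i-j$. The ordinary eigenvalues are $0,\pm\sqrt n$, so $I(\mathcal A)\subseteq[-\sqrt n,\sqrt n]$. However, the positive entries of each row add up to $(n-1)/2$. Row sums therefore lose a factor of order at least $\sqrt n$.

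Xu and Huang [21] gave S-type sets and a Frobenius interval for Pareto H-eigenvalues. Wang, Wang and Hou [20] proposed a parameter-free set $Q(\mathcal A)$ and a new S-type set $M^S(\mathcal A)$, in the spirit of [11]. They measured the cost of each by the number of basic intervals in it. Recent localization sets for related problems appear in [17, 18]. This raises the question of how much can be gained by combining more basic intervals, or better ones.

Positive parts, sums, largest roots of Brauer-type equations, maxima and minima are all nondecreasing operations. We therefore allow every nondecreasing operation, nested to any depth, and obtain the following results for symmetric tensors of fixed order.

* For $m\ge3$, the losses of $Q$ and of $M^S$ with the best $S$ have orders $n^{\frac{m-1}2+\frac{m-2}{2m}}$ and $n^{\frac{m-1}2+\frac{m-2}{3m+2}}$ (Theorem 3.1).
* For $m\ge2$, loss $O(n^{\frac{m-1}2})$ is attained with $O(n^m)$ nondecreasing operations (Theorem 3.2).
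* For $m\ge2$, any $2^{n^{o(1)}}$ nondecreasing operations with boundedly many arguments each leave a loss of at least $n^{\frac{m-1}2-o(1)}$. For large $m$, bounded loss needs nearly exponentially many such operations (Theorems 3.4–3.5 and Corollary 3.6).

The lower bounds use the approximation method of Razborov [15] and Alon and Boppana [1]. It was extended to real operations by Pudlák [14]; see also [8, 10]. We use it with robust sunflowers [16, 2, 5]. The closest earlier result is the theorem of Błasiok and Meierhöfer [4] on Boolean monotone circuits that separate cliques from random graphs. For $m=2$ and Boolean operations, their theorem and a standard norm estimate give a statement close to Theorem 3.4, and we adapt their comparison of vertex and edge sampling. We add real operations, all orders $m$, and tensor estimates under which the upper and lower exponents meet. Fawzi [6] proved related bounds for polyhedral approximations of the semidefinite cone, which is a different model. We know of no earlier lower bound of this kind for Pareto inclusion intervals.

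Section 2 collects definitions and tools. Section 3 proves the bounds on the loss, and Section 4 applies them to strict copositivity.

## 2 Preliminary

Throughout, $m\ge2$ is fixed and $n\ge m$. Positive constants $c,C$ depend only on $m$ unless stated otherwise, and may change from line to line. We put $\gamma=\frac12+\frac1m$.

We write $d_i=a_{i\cdots i}$, $\mathcal A_0$ for $\mathcal A$ with its diagonal set to zero, and $\mathcal A(x^1,\dots,x^m)$ for the multilinear form of $\mathcal A$. The operations $[a]_\pm=\max\{0,\pm a\}$ act on tensors entrywise, and
$$\|\mathcal A\|=\max\{\mu(\mathcal A),\mu(-\mathcal A)\}.$$
A symmetric tensor is *hollow* if every entry with a repeated index is zero. Its other entries are indexed by the $m$-subsets of $N$.

**Definition 2.1.** A *monotone circuit* of size $s$ and fan-in $b$ is a sequence of functions $g_1,\dots,g_s$ on $\mathbb S^{[m,n]}$, called gates, with $g_k=\phi_k(h_1,\dots,h_b)$. Here $\phi_k:\mathbb R^b\to\mathbb R$ is any function nondecreasing in each argument, and each $h_j$ is an entry, a constant or an earlier gate. The circuit computes $f=g_s$.

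It is a *monotone rule* if $f\ge\mu$. The loss of the rule is that of the inclusion interval $[-f(-\mathcal A),f(\mathcal A)]$.

**Lemma 2.2.** *Let $\mathcal A\in\mathbb S^{[m,n]}$. Then:*

(i) *$d_i\in I(\mathcal A)$ for all $i$, and $\|\mathcal A_0\|\le w(\mathcal A)$;*

(ii) *$|\mathcal A(x^1,\dots,x^m)|\le C\|\mathcal A\|\prod_j\|x^j\|_m$ for all real vectors $x^j$;*

(iii) *for $J_1,\dots,J_{m-1}\subseteq N$,*
$$\sum_{i_1\in J_1,\dots,i_{m-1}\in J_{m-1},\ i_m\in N}|a_{i_1\cdots i_m}|\le Cn^{1/m}(|J_1|\cdots|J_{m-1}|)^\gamma\|\mathcal A\|;$$

(iv) *$\|\mathcal A\|_F\le C\sqrt n\,\|\mathcal A\|$.*

*Proof.* (i) The coordinate vectors give $d_i\in I(\mathcal A)$. For $x\ge0$ with $\|x\|_m=1$, the number $\mathcal A_0x^m=\mathcal Ax^m-\sum_id_ix_i^m$ is a difference of two points of $I(\mathcal A)$.

(ii) For nonnegative unit vectors, use the polarization identity
$$m!\,\mathcal A(x^1,\dots,x^m)=\sum_{J\subseteq\{1,\dots,m\}}(-1)^{m-|J|}\mathcal A\Big(\sum_{j\in J}x^j\Big)^m.$$
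In general, split each vector into its positive and negative parts.

(iii) Let $\xi^j$ be independent random sign vectors supported on $J_j$, and let $P=\prod_j|J_j|$. By the Cauchy–Schwarz inequality and the multiple Khintchine inequality, the sum is at most
$$CP^{1/2}\,\mathbb E\sum_{i\in N}|\mathcal A(\xi^1,\dots,\xi^{m-1},e_i)|.$$
The inner sum equals $\mathcal A(\xi^1,\dots,\xi^{m-1},\eta)$ for a sign vector $\eta$. By (ii), it is at most $C(nP)^{1/m}\|\mathcal A\|$.

(iv) The multilinear Hardy–Littlewood inequality [13], at exponent $2m$, states that $\|\mathcal A\|_F\le C\max\{|\mathcal A(x^1,\dots,x^m)|:\|x^j\|_{2m}\le1\}$. Apply (ii) and $\|x\|_m\le n^{1/(2m)}\|x\|_{2m}$. □

For $J\subseteq N$ with $|J|=k\ge1$, let $\Gamma_J$ be the set of vectors $h$ supported on $J$ that have coordinates in $k^{-1/m}\mathbb Z_+$ and satisfy $\|h\|_m\le2$.

**Lemma 2.3.** *We have $|\Gamma_J|\le8^k$. Every $x\ge0$ supported on $J$ with $\|x\|_m\le1$ lies in the convex hull of $\Gamma_J$, and satisfies $x\le h$ for some $h\in\Gamma_J$.*

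*Proof.* For $h\in\Gamma_J$, the integers $k^{1/m}h_i$ have sum at most $2k$. Hence $|\Gamma_J|\le\binom{3k}k\le8^k$. The vertices of a nonnegative grid cube containing $x$ are within distance $1$ of $x$ in the $m$-norm, so they belong to $\Gamma_J$. □

For a family $E$ of $m$-sets, define
$$\nu(E)=\max_{\|y\|_m\le1}\sum_{e\in E}\prod_{i\in e}y_i^2.$$
The next lemma is an estimate of Kahane–Salem–Zygmund type.

**Lemma 2.4.** *Let $\mathcal R$ be hollow, with independent uniform signs on $E$ and zeros elsewhere. Then $\|\mathcal R\|\le C\sqrt{n\nu(E)}$ with probability at least $9/10$.*

*Proof.* By Lemma 2.3, $\|\mathcal R\|\le\max|\mathcal R(h^1,\dots,h^m)|$, the maximum being over $h^j\in\Gamma_N$. Fix such a tuple and put $y=\sum_jh^j$, so that $\|y\|_m\le2m$. The coefficient of the sign at $e$ lies between $0$ and $\prod_{i\in e}y_i$. Thus the squared coefficients have sum at most $C\nu(E)$. Hoeffding's inequality and a union bound over at most $8^{mn}$ tuples finish the proof. □

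We also use Bernstein's inequality. If a sum of independent terms, each at most $C$ in modulus, has variance at most $V$, then it deviates from its mean by more than $C'(\sqrt{Vy}+y)$ with probability at most $2e^{-y}$.

Let $Z$ be a uniformly random subset of a finite set $\Omega$. A nonempty family $\mathfrak S$ of subsets of $\Omega$ is an *$\varepsilon$-robust sunflower* with core $Y$ if $Y$ is a proper subset of every member and
$$\Pr[\,W\setminus Y\subseteq Z\text{ for some }W\in\mathfrak S\,]\ge1-\varepsilon .$$

**Lemma 2.5** ([2, 3]; see Theorem 1.11 of [4]). *There is an absolute constant $B\ge2$ with the following property. If $L\ge2$, $1\le j\le L$ and $0<\varepsilon\le\frac12$, then every family of at least $(B\log(L/\varepsilon))^j$ sets of size $j$ contains an $\varepsilon$-robust sunflower.*

Finally, we recall the sets of [20]. For $\Delta\subseteq N^{m-1}$, put
$$\rho_i(\Delta)=\max\Big\{\sum[a_{ii_2\cdots i_m}]_+,\ \sum[a_{ii_2\cdots i_m}]_-\Big\},$$
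where both sums run over $(i_2,\dots,i_m)\in\Delta\setminus\{(i,\dots,i)\}$. Let $\rho_i=\rho_i(N^{m-1})$ and $\rho_i^j=\rho_i(N^{m-1}\setminus\{(j,\dots,j)\})$.

**Lemma 2.6** (Theorems 3.1–3.2 of [20]). *The set $\sigma(\mathcal A)$ is contained in $Q(\mathcal A)=\bigcup_i\bigcap_{j\ne i}(U_{ij}\cup V_{ij})$, where*
$$U_{ij}=\{z\in\mathbb R:|(z-d_i)(z-d_j)-a_{ij\cdots j}a_{ji\cdots i}|\le|z-d_j|\rho_i^j+|a_{ij\cdots j}|\rho_j^i\},$$
$$V_{ij}=\{z\in\mathbb R:|z-d_i|\le\rho_i((N\setminus\{j\})^{m-1})\}.$$
*For $\emptyset\ne S\subsetneq N$, it is also contained in $M^S(\mathcal A)$. This is the union, over $T\in\{S,N\setminus S\}$, $i\in T$ and $j\notin T$, of the sets*
$$M_{ij}=\{z\in\mathbb R:|z-d_i|(|z-d_j|-\alpha_j)\le\rho_i\alpha_j'\},$$
*where $\alpha_j=\rho_j(N^{m-1}\setminus T^{m-1})$ and $\alpha'_j=\rho_j(T^{m-1})$.*

## 3 The Loss of Pareto H-Eigenvalue Inclusion Intervals

We first find the exact order of the loss of the two sets in Lemma 2.6.

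**Theorem 3.1.** *Let $m\ge3$, and put*
$$\omega=\frac{m-1}2+\frac{m-2}{2m},\qquad\omega'=\frac{m-1}2+\frac{m-2}{3m+2}.$$
*The loss of $Q$ is $\Theta(n^\omega)$. The loss of $M^S$, with $S$ chosen best for each tensor, is $\Theta(n^{\omega'})$, and so is the loss of $\bigcap_SM^S$.*

*Proof.* Let $n$ be large and $k=\lceil n^{2\gamma/(1+\gamma)}\rceil$. Since $\gamma<1$, we have $k=o(n)$. Direct calculation gives
$$\omega=\tfrac1m+(m-2)\gamma=(m-1)\gamma-\tfrac12,\qquad n^\omega(k/n)^\gamma\asymp n^\omega k^{(\gamma-1)/2}\asymp n^{\omega'}.\tag{3.1}$$

*Upper bounds.* Write $w=w(\mathcal A)$, and let $R_i$ be the sum of the moduli in row $i$ of $\mathcal A_0$. By Lemma 2.2 (i) and (iii),
$$\sum_{i\in J}R_i\le Cn^\omega|J|^\gamma w\qquad(J\subseteq N).\tag{3.2}$$
Suppose that $|z-d_i|>R_i$ for every $i$. Then $z$ lies in no $V_{ij}$. It lies in no $U_{ij}$ either, because
$$\begin{aligned}|z-d_i||z-d_j|-|a_{ij\cdots j}a_{ji\cdots i}|&>|z-d_j|\rho_i^j+|a_{ij\cdots j}|(|z-d_j|-|a_{ji\cdots i}|)\\&\ge|z-d_j|\rho_i^j+|a_{ij\cdots j}|\rho_j^i.\end{aligned}$$
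Hence $\operatorname{diam}Q(\mathcal A)\le w+2\max_iR_i\le Cn^\omega w$.

Now let $S$ consist of $k$ indices with the largest $R_i$. By (3.2), $R_i\le Cn^\omega k^{\gamma-1}w$ for $i\notin S$. Every $z\in M_{ij}$ satisfies
$$\min\{|z-d_i|,|z-d_j|\}\le\alpha_j+\sqrt{R_iR_j}.$$
One of $i,j$ lies outside $S$, so $\sqrt{R_iR_j}\le Cn^{\omega'}w$ by (3.1). If $j\notin S$, then $\alpha_j\le R_j\le Cn^{\omega'}w$. If $j\in S$, then every tuple counted in $\alpha_j$ has an index in $S$. In that case, symmetry and Lemma 2.2 (iii) with $J_1=\{j\}$ and $J_2=S$ give $\alpha_j\le Cn^\omega(k/n)^\gamma w$. Thus $\operatorname{diam}M^S(\mathcal A)\le Cn^{\omega'}w$.

*Lower bounds.* Partition $N$ into $\{1\}$, a set $J$ of size $k$, and the remainder $J'$. Define three families of $m$-sets:

* the members of $E_1$ consist of $1$ and $m-1$ indices of $J'$;
* the members of $E_2$ consist of one index of $J$ and $m-1$ indices of $J'$;
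* the members of $E_3$ consist of $1$, one index of $J$ and $m-2$ indices of $J'$.

Put $(P_1,P_2,P_3)=(n^{m-1},kn^{m-1},kn^{m-2})$. Then $|E_l|\asymp P_l$, and Hölder's inequality gives $\nu(E_l)\le P_l^{1-2/m}$. By Lemma 2.4, there are sign tensors $\mathcal R_l$ on $E_l$ with $\|\mathcal R_l\|\le C\sqrt n\,P_l^{1-\gamma}$. Therefore
$$\mathcal A=n^{-1/2}\sum_{l=1}^3P_l^{\gamma-1}\mathcal R_l$$
has $w(\mathcal A)\le C$. The three supports are disjoint, and $\rho_i(\Delta)$ is at least half the corresponding sum of moduli. Hence
$$\rho_1\ge cn^\omega,\qquad\rho_i\ge cn^\omega k^{\gamma-1}\quad(i\in J).$$
As $\mathcal A$ is hollow and $m\ge3$, we have $U_{1j}=[-\rho_1,\rho_1]$ for all $j\ne1$. This proves the claim for $Q$.

Given any $S$, let $T$ be the member of $\{S,N\setminus S\}$ that does not contain $1$. For $i\in T$, the set $M_{i1}$ contains every $z$ with $|z|\le\max\{\alpha_1,\sqrt{\rho_i\alpha_1'}\}$. There are two cases.

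Case I: $T\cap J=\emptyset$. All entries of row $1$ that come from $E_3$ are counted in $\alpha_1$. Thus $\alpha_1\ge cn^\omega(k/n)^\gamma$.

Case II: there is $i\in T\cap J$. Since $\alpha_1+\alpha_1'\ge\rho_1$, either $\alpha_1\ge cn^\omega$ or $\sqrt{\rho_i\alpha'_1}\ge cn^\omega k^{(\gamma-1)/2}$.

By (3.1), every $M^S(\mathcal A)$ contains $[-cn^{\omega'},cn^{\omega'}]$. □

Both exponents can be improved. The first rule below is the Frobenius bound of Xu and Huang [21], applied to the off-diagonal part.

**Theorem 3.2.** *Let $m\ge2$.*

(i) *The function $f(\mathcal A)=\max_id_i+n^{\frac{m-2}2}\|[\mathcal A_0]_+\|_F$ is a monotone rule of fan-in $2$, size $O(n^m)$ and loss $O(n^{\frac{m-1}2})$.*

(ii) *For each integer $1\le k\le n$, there is a monotone rule of fan-in $2$, size $O(n^m8^{mk})$ and loss $O((n/k)^{m-1})$.*

*Proof.* Let $x\ge0$ and $\|x\|_m=1$.

(i) We have $\mathcal A_0x^m\le\|[\mathcal A_0]_+\|_F\|x\|_2^m$ and $\|x\|_2^m\le n^{(m-2)/2}$, so $f\ge\mu$. The circuit uses the operations $[y]_+^2$ and $\sqrt{[y]_+}$, sums, maxima and a positive scaling. The bound on the loss follows from Lemma 2.2 (i) and (iv).

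(ii) Partition $N$ into $l=\lceil n/k\rceil$ sets $J$ of size at most $k$, and let $\Gamma=\bigcup_J\Gamma_J$. Since $\sum_J\|x_J\|_m\le l^{1-1/m}$ and $0\in\Gamma$, Lemma 2.3 gives $x\in l^{1-1/m}\operatorname{conv}\Gamma$. Hence
$$f(\mathcal A)=\max_id_i+l^{m-1}\max_{h^1,\dots,h^m\in\Gamma}\mathcal A_0(h^1,\dots,h^m)\ge\mu(\mathcal A).$$
The second maximum involves at most $(l8^k)^m$ forms, each a nonnegative combination of at most $k^m$ entries. The bound on the loss follows from Lemma 2.2 (i) and (ii). □

We now turn to lower bounds for all monotone rules. Fix integers $b\ge2$ and $t\ge m$, and put
$$L=bt,\qquad\varepsilon=n^{-(m+4)L},\qquad\kappa=B\log(L/\varepsilon)\le CL\log n.\tag{3.3}$$
Let $\Omega$ be a set with at most $n^m$ elements. An *ideal* is a nonempty family $\mathfrak D$ of subsets of $\Omega$ that is closed under taking subsets. An example is the family $2^X$ of all subsets of $X\subseteq\Omega$.

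A *scheme* specifies, for each $m$-set $e\subseteq N$, a set $W_e\subseteq\Omega$ with $|W_e|\le m$ and numbers $\ell_e\le\ell'_e$. It assigns to an ideal $\mathfrak D$ the hollow tensor $\mathcal T(\mathfrak D)$ whose entry at $e$ is $\ell'_e$ if $W_e\in\mathfrak D$, and $\ell_e$ otherwise.

**Lemma 3.3.** *Let $X$ be a random subset of $\Omega$ and $\mathfrak D$ a random ideal. Suppose that*

(a) *$\Pr[W\subseteq X]\le(4\kappa)^{-|W|}$ whenever $|W|\le L$;*

(b) *$\Pr[Y\in\mathfrak D\text{ and }\mathfrak S\cap\mathfrak D=\emptyset]\le\varepsilon$ for every $\varepsilon$-robust sunflower $\mathfrak S$ with core $Y$ whose members have size at most $L$.*

*Then, for every scheme $\mathcal T$ and every monotone circuit $f$ of fan-in $b$ and size at most $2^t$, there is $\theta\in\mathbb R$ such that*
$$\Pr[f(\mathcal T(2^X))\le\theta]\ge\tfrac12,\qquad\Pr[f(\mathcal T(\mathfrak D))\ge\theta]\ge\tfrac12 .$$

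*Proof.* A *list* $\Lambda$ is a family of subsets of $\Omega$, including $\emptyset$, each carrying a real label. If a set is entered twice, we keep the larger label. The value of $\Lambda$ at an ideal is the largest label of a listed set in that ideal. A list is *short* if its sets have size at most $t$ and it has at most $\kappa^j$ sets of each size $j$.

Every constant and every entry of $\mathcal T$ is represented exactly by a short list. Consider a gate $\phi(h_1,\dots,h_b)$ whose inputs have been given short lists $\Lambda_1,\dots,\Lambda_b$. We construct its short list in three steps. The construction does not depend on $X$ or $\mathfrak D$.

*Step 1.* For every choice of sets $W_j\in\Lambda_j$ with labels $\theta_j$, enter $W_1\cup\dots\cup W_b$ with label $\phi(\theta_1,\dots,\theta_b)$. All these sets have size at most $L$. By monotonicity, the value of the new list is at most $\phi(\Lambda_1,\dots,\Lambda_b)$ at every ideal. Equality holds at $2^X$, which is closed under unions.

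*Step 2.* Suppose there are more than $\kappa^j$ sets of some size $j\ge1$. By Lemma 2.5, they contain an $\varepsilon$-robust sunflower $\mathfrak S$ with some core $Y$. Replace a member of $\mathfrak S$ with the least label by $Y$, keeping that label, and repeat as long as possible.

A replacement does not decrease the value at any ideal. It increases the value at $\mathfrak D$ only if $Y\in\mathfrak D$ and $\mathfrak S\cap\mathfrak D=\emptyset$, which has probability at most $\varepsilon$ by (b). Each replacement decreases the total size of the listed sets. Hence there are at most $L(n^m+1)^L\le n^{(m+2)L}$ replacements.

*Step 3.* Delete all sets of size greater than $t$. This does not increase any value. It decreases the value at $2^X$ only if $X$ contains a deleted set. By (a), this has probability at most $\sum_{j>t}4^{-j}=4^{-t}/3$.

Let $\Lambda$ be the list of the last gate, and let $\theta$ be the label of $\emptyset$ in it. By induction over the gates,
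$$f(\mathcal T(\mathfrak D))\ge\Lambda(\mathfrak D)\ge\theta$$
except with probability at most $2^tn^{(m+2)L}\varepsilon\le n^{-L}<\frac12$.

Similarly, $f(\mathcal T(2^X))\le\Lambda(2^X)$ except with probability at most $2^t4^{-t}/3\le\frac1{12}$. By (a), the set $X$ contains a nonempty member of $\Lambda$ with probability at most $\sum_{j\ge1}4^{-j}=\frac13$. If it contains none, then $\Lambda(2^X)=\theta$. Since $\frac1{12}+\frac13<\frac12$, the proof is complete. □

The following theorem is the main result.

**Theorem 3.4.** *Let $m\ge2$, $b\ge2$, $t\ge m$, and*
$$K=c\left(\frac n{(bt)^3}\right)^{\frac{m-1}2}(\log n)^{-2m},$$
*where $c=c(m)>0$ is small enough. For every monotone circuit $f$ on $\mathbb S^{[m,n]}$ of fan-in $b$ and size at most $2^t$, there are hollow tensors $\mathcal P,\mathcal R$ such that*
$$\mu(\mathcal P)\ge K,\qquad\|\mathcal R\|\le1,\qquad f(\mathcal P)\le f(\mathcal R).\tag{3.4}$$

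*Proof.* If $K\le1$, take $\mathcal P=\mathcal R$ nonnegative and hollow, with $\|\mathcal R\|=1$. We may therefore assume that $n$ is large and $L\le n^{1/3}$. Put
$$p=\frac1{2L^{m-1}},\qquad D=pn^{m-1}\ge\tfrac12n^{2(m-1)/3}.$$
Take $\Omega=N$, and the scheme $\mathcal T$ given by $W_e=e$, $\ell_e=p-1$ and $\ell'_e=p$. Let $X$ contain each index independently with probability $1/(4\kappa)$, so that (a) holds. Let $G$ contain each $m$-subset of $N$ as an edge, independently with probability $p$. Let $\mathfrak D$ consist of the sets that contain no edge of $G$.

*Step 1: condition (b).* Fix $\mathfrak S$ and $Y$ as in (b). For $i\notin Y$, let $G_i$ consist of the edges whose least index outside $Y$ is $i$. The families $G_i$ are independent.

For $W\in\mathfrak S$ and $i\in W\setminus Y$, let $F_{W,i}$ be the event that $W$ contains no edge of $G_i$. Then
$$\Pr[F_{W,i}]\ge1-pL^{m-1}=\tfrac12 .$$
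Say that $W$ *succeeds* if all of its events $F_{W,i}$ occur. If $Y\in\mathfrak D$ and $W$ succeeds, then $W\in\mathfrak D$.

Let $Z$ be a uniformly random subset of $N$, independent of $G$. For one index $i$ after another, replace all the events $F_{W,i}$ by the single event $\{i\in Z\}$. We claim that no replacement increases the probability that some set succeeds.

To see this, condition on all the randomness attached to indices other than $i$. Either the outcome no longer depends on the events at $i$, or no set avoiding $i$ succeeds and some $W\ni i$ lacks only its event at $i$. In the latter case, the conditional probability is at least $\frac12$ before the replacement and exactly $\frac12$ after it. This proves the claim.

After all replacements the probability is at least $1-\varepsilon$, by robustness. So it was at least $1-\varepsilon$ at the start, and (b) follows.

*Step 2: the tensor $\mathcal T(2^X)$.* With probability $1-o(1)$, we have $|X|\ge n/(8\kappa)$. All entries indexed by $m$-subsets of $X$ equal $p$. Testing with the normalized indicator vector of $X$ gives
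$$\mu(\mathcal T(2^X))\ge p(|X|-1)\cdots(|X|-m+1)\ge cD\kappa^{-(m-1)}.\tag{3.5}$$

*Step 3: the tensor $\mathcal B=\mathcal T(\mathfrak D)$.* Its entry at $e$ is $p-\mathbf 1_{\{e\in G\}}$. We show that, with probability $1-o(1)$,
$$\|\mathcal B\|\le\lambda_0:=C\sqrt D(\log n)^{m+1}.\tag{3.6}$$
Let $J_1,\dots,J_m\subseteq N$ have sizes $1\le k_1\le\dots\le k_m$, and put $P=k_1\cdots k_m$. Then
$$\mathcal B(\mathbf 1_{J_1},\dots,\mathbf 1_{J_m})=\sum_ec_e\,(p-\mathbf 1_{\{e\in G\}}),\qquad0\le c_e\le m!,\quad\sum_ec_e\le P .$$
This sum has mean zero and variance at most $m!\,pP$. Apply Bernstein's inequality with $y=(m+2)k_m\log n$. There are at most $n^{mk}$ tuples of sets with $k_m=k$. Hence, with probability $1-o(1)$, every tuple satisfies
$$|\mathcal B(\mathbf 1_{J_1},\dots,\mathbf 1_{J_m})|\le C\sqrt{pPk_m\log n}+Ck_m\log n .$$
Also with probability $1-o(1)$, every index lies in at most $2D$ edges. The moduli in each row of $\mathcal B$ then have sum at most $CD$, so the left side is at most $CDk_1$. Combining the two bounds,
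$$|\mathcal B(\mathbf 1_{J_1},\dots,\mathbf 1_{J_m})|\le C\sqrt{pPk_m\log n}+C\min\{k_m,Dk_1\}\log n .$$
In the first term, $\sqrt{pPk_m}\le\sqrt D\,P^{1/m}$, because $P^{1-2/m}k_m\le n^{m-1}$. For the second term there are two cases.

Case I: $m=2$. Then $\min\{k_2,Dk_1\}\le\sqrt D\,P^{1/2}$.

Case II: $m\ge3$. Then $k_m\le n^{(m-1)/m}P^{1/m}\le n^{(m-1)/3}P^{1/m}\le\sqrt{2D}\,P^{1/m}$.

By the symmetry of $\mathcal B$, it follows that for all $J_1,\dots,J_m\subseteq N$,
$$|\mathcal B(\mathbf 1_{J_1},\dots,\mathbf 1_{J_m})|\le C\sqrt D\,\log n\prod_j|J_j|^{1/m}.$$
Now let $x\ge0$ with $\|x\|_m=1$, and put $J(y)=\{i:x_i>y\}$. Then $x=\int_0^1\mathbf 1_{J(y)}\,dy$ and
$$\int_0^1|J(y)|^{1/m}dy\le\int_0^1\min\{n^{1/m},1/y\}\,dy\le1+\log n .$$
Multilinearity gives (3.6).

*Step 4.* Apply Lemma 3.3 to the scheme $\mathcal T/\lambda_0$. Some outcome of $X$ satisfies both (3.5) and $f(\mathcal T(2^X)/\lambda_0)\le\theta$. Some outcome of $\mathfrak D$ satisfies both (3.6) and $f(\mathcal T(\mathfrak D)/\lambda_0)\ge\theta$. Take $\mathcal P=\mathcal T(2^X)/\lambda_0$ and $\mathcal R=\mathcal T(\mathfrak D)/\lambda_0$. By (3.3),
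$$\mu(\mathcal P)\ge\frac{c\sqrt D}{L^{m-1}(\log n)^{2m}}\ge K,$$
and (3.4) follows. □

Theorem 3.4 gives nothing once $bt$ exceeds $n^{1/3}$. For large orders, a second construction goes much further. It encodes a random constraint system by its tables, as is done for random formulas in [7, 9].

**Theorem 3.5.** *Let $0<\beta<1$ and $u=(m-1)(1-\beta)>8$. If $b\ge2$, $t\ge m$ and $bt\le n^\beta$, then the conclusion of Theorem 3.4 holds with $K=c\,n^{u/2-\sqrt{2u}}$, where $c=c(m,\beta)>0$.*

*Proof.* Constants in this proof may depend on $\beta$. As before, we may assume that $n$ is large. Put
$$\zeta=\sqrt{u/2}>2,\quad r=\frac{m-1}\zeta,\quad q=\lceil n^{1/r}\rceil,\quad v=\lfloor n/q\rfloor,\quad D=n^{2\zeta^2-3\zeta},\quad p=\frac D{v^{m-1}} .$$
Then $D\ge n^2$, $q^{m-1}\asymp n^\zeta$ and $(v/L)^{m-1}\ge cn^{u-\zeta}$. In particular, $p=o(1)$ and $L=o(v)$. Moreover,
$$(v/L)^{m-1-r}\ge cn^{(u-\zeta)(1-1/\zeta)}=cnD.\tag{3.7}$$
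Let $G$ contain each $m$-subset of $\{1,\dots,v\}$ independently with probability $p$. We claim that, with probability $1-o(1)$:

1. $|G|\ge cDv$;
2. any $j$ distinct edges, $1\le j\le L$, cover more than $rj$ vertices;
3. $\nu(G)\le CD/v$.

Property 1 follows from Bernstein's inequality. By (3.7), the probability that some set of $\lfloor rj\rfloor$ vertices contains $j$ edges is at most
$$\Big(\frac{ev}{rj}\Big)^{rj}\Big(\frac{e(rj)^mp}j\Big)^j\le\big(CD(j/v)^{m-1-r}\big)^j\le(C/n)^j .$$
Summing over $j$ gives property 2.

For property 3, fix $h\in\Gamma_{\{1,\dots,v\}}$. The sum $\sum_{e\in G}\prod_{i\in e}h_i^2$ has independent terms bounded by $4^m$, and its mean is at most $p\|h\|_2^{2m}\le4^mD/v$. Bernstein's inequality with $y=3v$ bounds it by $C(D/v+v)\le CD/v$, simultaneously for the at most $8^v$ choices of $h$. Lemma 2.3 now gives property 3.

Fix such a $G$, and choose disjoint groups $N_1,\dots,N_v\subseteq N$ of size $q$. Let $\Omega$ be the family of $m$-sets obtained by taking an edge of $G$ and one index from each of the corresponding $m$ groups. For $e\in\Omega$, put $W_e=\{e\}$, $\ell_e=-1$ and $\ell'_e=1$. All other entries of the scheme are zero.

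Let $\mathfrak D=2^Z$, where $Z$ is a uniformly random subset of $\Omega$. Then (b) holds by the definition of robustness. Hölder's inequality within each group gives $\nu(\Omega)\le q^{m-2}\nu(G)$. By Lemma 2.4 and property 3, with probability at least $9/10$,
$$\|\mathcal T(\mathfrak D)\|\le\lambda_0:=C\sqrt{Dq^{m-1}}.$$

Next, choose one index from each group, uniformly and independently. Let $X$ consist of the members of $\Omega$ that are made of chosen indices. Suppose that $W\subseteq\Omega$ and $1\le|W|=j\le L$. If two members of $W$ come from the same edge, then $\Pr[W\subseteq X]=0$. Otherwise, property 2 gives
$$\Pr[W\subseteq X]\le q^{-rj}\le n^{-j}\le(4\kappa)^{-j}.$$
So (a) holds. Testing with the normalized indicator vector of the chosen indices gives $\mu(\mathcal T(2^X))\ge m!\,|G|/v\ge cD$.

Applying Lemma 3.3 to $\mathcal T/\lambda_0$, we obtain (3.4) with
$$\mu(\mathcal P)\ge c\sqrt{D/q^{m-1}}\ge cn^{\zeta^2-2\zeta}=cn^{u/2-\sqrt{2u}}.\qquad\square$$

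**Corollary 3.6.** *Let $f$ be a monotone rule, with parameters and $K$ as in Theorem 3.4 or 3.5. There is a hollow tensor $\mathcal R$ with $\sigma(\mathcal R)\subseteq I(\mathcal R)\subseteq[-1,1]$ and $f(\mathcal R)\ge K$, and the loss of $f$ is at least $K/2$. In particular, for bounded fan-in:*

(i) *rules of polynomial size have loss $\Omega\big(n^{\frac{m-1}2}(\log n)^{-4m}\big)$;*

(ii) *rules of size $2^{n^{o(1)}}$ have loss at least $n^{\frac{m-1}2-o(1)}$;*

(iii) *bounded loss requires size at least $2^{n^{1/3-o(1)}}$ for $m\ge2$, and at least $2^{n^{1-8/(m-1)-o(1)}}$ for $m\ge10$, while size $2^{O(n)}$ suffices.*

*Proof.* By (3.4), $f(\mathcal R)\ge f(\mathcal P)\ge\mu(\mathcal P)\ge K$. Also $f(-\mathcal R)\ge\mu(-\mathcal R)\ge0$ and $w(\mathcal R)\le2$. The listed lower bounds follow by substituting for $t$. The upper bound in (iii) is Theorem 3.2 (ii) with $k=n$. □

The proof needs $f\ge\mu$ only on hollow tensors. The next example shows how the sets of [20] fit the model.

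**Example 3.7.** Let $\mathcal C$ be obtained from $\mathcal A$ by replacing each off-diagonal entry by its positive part. Then
$$\mu(\mathcal A)\le\mu(\mathcal C)\le\max M^S(\mathcal C)\le\max M^S(\mathcal A).$$
For $\mathcal C$, the largest point of $M_{ij}$ is $\phi(d_i,d_j+\alpha_j,\rho_i\alpha_j')$, where
$$\phi(x,y,z)=\frac{x+y}2+\sqrt{\frac{(x-y)^2}4+[z]_+}$$
is nondecreasing in each argument. For fixed $S$, the function $\max M^S(\mathcal C)$ is therefore a monotone rule of fan-in $3$ and size $O(n^m)$.

On hollow tensors with $m\ge3$, we have $\max Q(\mathcal A)=\max_i\rho_i$. This is at least the monotone bound $\max_i\sum[a_{ii_2\cdots i_m}]_+$. Corollary 3.6 applies to these bounds, and to every inclusion rule assembled from them by further nondecreasing operations.

**Remark 3.8.** Monotonicity cannot be dropped from the hypotheses. For $m=2$, the interval between the extreme ordinary eigenvalues can be approximated in polynomial time, and it has bounded loss by Lemma 2.2 (i) and (ii).

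## 4 Limits of Checking the Strict Copositivity of Tensors

This section transfers the lower bounds to sufficient conditions for strict copositivity.

**Definition 4.1.** A *monotone test* is a monotone circuit $\tau$ on $\mathbb S^{[m,n]}$ with values in $\{0,1\}$ such that $\tau(\mathcal A)=1$ only if $\mathcal A$ is strictly copositive.

**Theorem 4.2.** (i) *Let $\tau$ be a monotone test of fan-in $b$ and size at most $2^t$, with parameters and $K$ as in Theorem 3.4 or 3.5. There is $\mathcal A\in\mathbb S^{[m,n]}$ with unit diagonal such that*
$$\sigma(\mathcal A)\subseteq I(\mathcal A)\subseteq[1-1/K,\ 1+1/K]\qquad\text{and}\qquad\tau(\mathcal A)=0 .$$

(ii) *There is a monotone test of fan-in $2$ and size $O(n^m)$ that accepts every $\mathcal A\in\mathbb S^{[m,n]}$ with $I(\mathcal A)\subseteq[1-\eta,1+\eta]$, where $\eta=cn^{-\frac{m-1}2}$.*

*Proof.* (i) Put $f(\mathcal B)=-\tau(\mathcal I-\mathcal B/K)$. To compute $f$, replace each operation $\phi(y)$ of $\tau$ by $-\phi(-y)$, and feed in the entries of $\mathcal B/K-\mathcal I$. These increasing affine changes of the entries can be absorbed into the gates. So $f$ is a monotone circuit of the same size and fan-in.

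Take $\mathcal P,\mathcal R$ as in (3.4). Since $\mu(\mathcal P)\ge K$, the tensor $\mathcal I-\mathcal P/K$ is not strictly copositive. Hence $f(\mathcal R)\ge f(\mathcal P)=0$, and $\mathcal A=\mathcal I-\mathcal R/K$ has the stated properties.

(ii) Accept $\mathcal A$ when $\min_id_i-n^{(m-2)/2}\|[\mathcal A_0]_-\|_F>0$. This quantity is the left end of the interval in Theorem 3.2 (i), so the test is valid. Replacing the operations as in (i) gives a monotone circuit for it. By Lemma 2.2, for the tensors in question the quantity is at least $1-\eta-Cn^{(m-1)/2}\eta$, which is positive for small $c$. □

**Example 4.3.** Consider the criteria in Theorems 4.2 and 4.3 of [20], with condition (4.1) there read as it is used in its proof. Each criterion is a conjunction of $O(n^2)$ inequalities. Each inequality involves at most six quantities, which are diagonal entries or sums of negative parts.

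Store these sums with a minus sign. Together with positivity of the diagonal, each inequality is then a nondecreasing $0$–$1$ operation. Thus both criteria are monotone tests of size $O(n^m)$.

Now try them with $2^{n^{o(1)}}$ prescribed sets $S$ and positive diagonal scalings, and accept if any attempt succeeds. This is still a monotone test. By Theorem 4.2, it fails on a strictly copositive tensor whose Pareto H-eigenvalues all lie within $n^{-\frac{m-1}2+o(1)}$ of $1$.

## 5 Conclusion

For symmetric tensors of fixed order $m\ge3$, the worst-case loss of $Q(\mathcal A)$ can be reduced by a factor of order $n^{\frac{m-2}{2m}}$, and that of $M^S(\mathcal A)$ with the best $S$ by a factor of order $n^{\frac{m-2}{3m+2}}$. Up to logarithmic factors, no monotone rule of polynomial size and bounded fan-in gains more. The same exponent $\frac{m-1}2$ governs monotone tests for strict copositivity.

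Two questions remain open. We have not determined the logarithmic factors. We have also not found the exact exponent for rules of size $2^{n^\beta}$: when $u=(m-1)(1-\beta)>8$, our results place it between $u/2-\sqrt{2u}$ and $u$.
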